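\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\gav}{g_{\mathrm{av}}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\sD}{\mathsf D}
\newcommand{\sN}{\mathsf N}
\newcommand{\sL}{\mathsf L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

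\title[Eigenvector fluctuations without a fourth moment]{Eigenvectors of Sample Covariance Matrices: Global fluctuations without a fourth moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20; 60F17}

\begin{document}

\begin{abstract}
Let $V_n$ be an $n\times m$ matrix, $n/m\to y>0$, whose entries are i.i.d.\ copies of a centered variable $v$ of variance one satisfying Lindeberg's condition. Let $(u_{ij})$ be an eigenmatrix of $V_nV_n^*/m$, chosen so that the rows of $(|u_{ij}|)$ are exchangeable. With no further moment assumption, we study the process
$$\sum_{i\le ns,\ j\le nt}\Big(|u_{ij}|^2-\frac1n\Big)$$
on the scale $\sigma_n=(\E\min(|v|^4,m^2))^{1/2}$. When $n>m$, we keep $t$ in a compact subset of $(1-1/y,1]$. Along any subsequence on which three parameters of the entry law converge, we give a necessary and sufficient condition for the rescaled process to converge, in the Skorokhod topology, to a continuous limit. This limit is Gaussian and its covariance is explicit. The result covers fixed laws with a finite fourth moment and their sparse versions with any diverging degree. For regularly varying tails of index $\alpha\in[2,4)$, convergence holds on the scale $n^{1-\alpha/4+o(1)}$ away from $t=1$, and there is no continuous limit up to $t=1$. We also characterize convergence to the bivariate Brownian bridge.

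\medskip
\noindent\textsc{Keywords and phrases.} Sample covariance matrices; Eigenvectors; Brownian bridge; Heavy tails; Sparse matrices; Tightness.
\end{abstract}

\maketitle

\section{Introduction}

The eigenvectors of a sample covariance matrix are the principal axes of a data set. For standard Gaussian data they can be taken to form a Haar distributed matrix. For other data, Silverstein \cite{Sil} proposed to compare them with Haar vectors through the limit laws of partial sum processes.

Let $V_n=(v_{ij})$ be an $n\times m$ matrix with i.i.d.\ centered entries of variance one, where $y_n=n/m\to y\in(0,\infty)$. Write
$$X_n=\tfrac1mV_nV_n^*=U_n\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)\,U_n^*,\qquad \lambda_1\le\dots\le\lambda_n,\qquad U_n=(u_{ij}).$$
Under Lindeberg's condition, the empirical law of the $\lambda_j$ converges weakly to the Marchenko--Pastur law \cite[Theorem 3.10]{BS}
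$$\mu=t_0\,\delta_0+\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi y\lambda}\one_{[\lambda_-,\lambda_+]}(\lambda)\,d\lambda,\qquad \lambda_\pm=(1\pm\sqrt y)^2,\quad t_0=\Big(1-\frac1y\Big)_+ .$$
With $\beta=1$ for real entries and $\beta=2$ for complex ones, we consider
$$B^n_{s,t}=\sqrt{\frac\beta2}\sum_{1\le i\le ns}\ \sum_{1\le j\le nt}\Big(|u_{ij}|^2-\frac1n\Big),\qquad (s,t)\in[0,1]^2 .$$
For a Haar matrix, Donati-Martin and Rouault \cite{DR} showed that $B^n$ converges to the bivariate Brownian bridge, the centered Gaussian process with covariance $(s\wedge s'-ss')(t\wedge t'-tt')$.

Bouferroum \cite[Theorem 2.1]{Bou} treated sample covariance matrices whose entries have bounded moments of all orders. His theorem states that $B^n$ has at most one continuous accumulation point, which is Gaussian and depends on the fourth moment. It gives neither the existence of this point nor a formula for its covariance. Convergence is derived there only for entries with a density and twelve Gaussian moments, under an unproved comparison hypothesis. That work follows Benaych-Georges \cite{BG}, who proved convergence for Wigner matrices under similar matching conditions. The questions of the covariance and of the role of the tails are raised in \cite[Remarks 2.8 and 2.9]{BG}.

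The closest later result is due to Benaych-Georges and Guionnet \cite{BGG}. For symmetric matrices with infinite variance or bounded average degree, they found Gaussian fluctuations of $B^n$ of order $\sqrt n$. This scale is too large for entries of finite variance. For light tails, there are central limit theorems for $\Tr f(X)A$ with $A$ deterministic, both for Wigner matrices \cite{CES} and for sample covariance matrices \cite{HYH,LLW}. They require a regular function $f$ and at least four moments. Projections of the eigenvectors on a fixed direction are studied in \cite{BPZ,Yang}. Between these two regimes, the fluctuation results that we know on the global scale concern eigenvalues: see \cite{BGM,Mal}, where the scale $n^{1-\alpha/4}$ appears for tails of index $\alpha\in(2,4)$, and \cite{ST} for sparse graphs.

In this paper we assume only Lindeberg's condition, which every fixed law of finite variance satisfies. We find the scale of $B^n$, decide exactly when the rescaled process has a continuous limit, and compute this limit. As in \cite{BGG}, the eigenvectors of a multiple eigenvalue are chosen exchangeably. When $n>m$ we leave out the range $t\le t_0$, which describes an arbitrary basis of the kernel.

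Several ideas are borrowed. The passage to weighted spectral laws comes from \cite{Sil,BG}, and exchangeability of the rows is used for tightness in \cite{BGG}. We also use Pleijel's inversion formula \cite{Ple}, applied to random matrices in \cite{ES}, and the induction on scales familiar from local laws \cite{BK}. The main new step is Proposition \ref{prop:local}. It bounds each diagonal resolvent entry, on all the scales we need and up to the spectral edges, by a single random variable whose second moment has the right order.

Section \ref{sec:main} contains the statements. Section \ref{sec:outline} introduces two propositions on resolvents, which are proved in Sections \ref{sec:cov} and \ref{sec:local}. Section \ref{sec:tight} deduces tightness and completes the proofs.

\section{Main result}\label{sec:main}

The entries of $V_n$ are i.i.d.\ copies of a variable $v$, whose law may depend on $n$. We assume:
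\begin{enumerate}
\item[(A1)] $\E v=0$, $\E|v|^2=1$, and $\E[|v|^2;\,|v|^2>\eps m]\to0$ for every $\eps>0$.
\item[(A2)] The rows of the matrix $(|u_{ij}|)$ are exchangeable.
\end{enumerate}
Condition (A2) is automatic if the spectrum is almost surely simple. In general it holds if one draws a uniform orthonormal basis in each eigenspace.

Define $\sigma_n>0$ and a probability measure $\Lambda_n$ on the compact interval $[0,\infty]$ by
$$\sigma_n^2=\E\big(|v|^4\wedge m^2\big),\qquad \int f\,d\Lambda_n=\sigma_n^{-2}\,\E\Big[\big(|v|^4\wedge m^2\big)f\big(|v|^2/m\big)\Big].$$
Under (A1), every subsequence has a further subsequence along which the following holds.
\begin{enumerate}
\item[(A3)] $\sigma_n\to\sigma\in[1,\infty]$, $\ \Lambda_n\to\Lambda$ weakly on $[0,\infty]$, and $|\E v^2|\to\tau\in[0,1]$.
\end{enumerate}
All statements and proofs below are valid along subsequences.

Let $Q$ be the quantile function of $\mu$. It vanishes on $[0,t_0)$ and maps $[t_0,1]$ homeomorphically onto $[\lambda_-,\lambda_+]$. The orthonormal polynomials of $\mu$ are given by
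$$p_0=1,\qquad p_1=(\lambda-1)/\sqrt y,\qquad \sqrt y\,p_{k+1}=(\lambda-1-y)p_k-\sqrt y\,p_{k-1}.$$
For $0\le\theta<\infty$ put
$$q_\theta(\lambda)=\frac{\sqrt y\,(1\vee\theta)(\lambda-1-\theta)}{(1+\theta)(y+\theta)-\theta\lambda},\qquad q_\infty=-\sqrt y,$$
so that $q_0=p_1$. Set $\psi_k(t)=\int_0^tp_k(Q(x))\,dx$, $\varphi_\theta(t)=\int_0^tq_\theta(Q(x))\,dx$ and
\begin{equation}\label{eq:K}
K(t,t')=(1-\sigma^{-2})\int\varphi_\theta(t)\varphi_\theta(t')\,\Lambda(d\theta)+\sigma^{-2}\sum_{k\ge2}(1+\tau^{2k})\,\psi_k(t)\psi_k(t').
\end{equation}

\begin{theorem}[Main result]\label{thm}
Assume {\rm(A1)--(A3)}. Let $I=[t_1,t_2]$ with $0\le t_1<t_2\le1$, and suppose that $t_1>t_0$ or that $n\le m$ for all $n$. Consider the conditions
\begin{enumerate}
\item[(G)] $\sigma=\infty$ or $\Lambda=\delta_0$;
\item[(E)] $t_2<1$ or $\Lambda((\sqrt y,\infty])=0$.
\end{enumerate}
Then the following hold.
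\begin{enumerate}
\item[(a)] Under {\rm(G)} and {\rm(E)}, $B^n/\sigma_n$ converges in distribution in $D([0,1]\times I)$ to the continuous centered Gaussian process with covariance
$$\tfrac\beta2\,(s\wedge s'-ss')\,K(t,t').$$
Moreover $K(t,t)>0$ for $t_0<t<1$.
\item[(b)] If {\rm(G)} or {\rm(E)} fails, no subsequence of $B^n/\sigma_n$ converges in distribution in $D([0,1]\times I)$ to a continuous process.
\item[(c)] If $n\le m$ for all $n$, then {\rm(A1)} and {\rm(A2)} alone imply $\E\sup_{[0,1]^2}|B^n_{s,t}|^2=O(\sigma_n^2)$.
\end{enumerate}
\end{theorem}

The space $D$ carries the Skorokhod topology of \cite{BW}. In (a) we prove asymptotic equicontinuity for the uniform norm.

\begin{cor}[Brownian bridge criterion]\label{cor}
Assume {\rm(A1)} and {\rm(A2)}. The process $B^n$ converges in distribution to the bivariate Brownian bridge on $[0,1]\times[t_1,1]$ for every $t_1\in(t_0,1)$ if and only if
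$$\E(|v|^4\wedge m^2)\to4-\beta,\qquad |\E v^2|\to2-\beta,\qquad m^2\,\bbP(|v|^2>\eps m)\to0\ \text{ for all }\eps>0 .$$
If $n\le m$ for all $n$, the convergence then holds on $[0,1]^2$.
\end{cor}

\begin{rem}[Finite fourth moment]
For a fixed law with $\E|v|^4<\infty$ we have $\sigma^2=\E|v|^4$ and $\Lambda=\delta_0$, so (G) and (E) hold. If $v$ is real, or complex with $\E v^2=0$, the limit of $B^n$ has covariance
$$(s\wedge s'-ss')\Big[t\wedge t'-tt'+\tfrac\beta2\big(\E|v|^4-4+\beta\big)\psi_1(t)\psi_1(t')\Big],$$
by Parseval's identity. Also $\Lambda=\delta_0$ whenever $|v|^4$ is uniformly integrable, as it is in \cite{Bou}. For complex entries, \eqref{eq:K} shows that a condition on $\E v^2$ must be added to the statement given there.
\end{rem}

\begin{rem}[Infinite fourth moment]
For a fixed law with $\E|v|^4=\infty$ we have $\sigma=\infty$. So (G) can fail only if the law depends on $n$. In that case we show that jumps persist, and we do not identify the limit.

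Suppose that the law is fixed and that $\bbP(|v|>x)$ is regularly varying of index $-\alpha$, with $2\le\alpha<4$. Karamata's theorem gives
$$\sigma_n^2\sim\frac4{4-\alpha}\,m^2\,\bbP(|v|^2>m),\qquad \Lambda(d\theta)=\frac{\alpha(4-\alpha)}8\,(\theta\wedge1)^2\,\theta^{-1-\alpha/2}\,d\theta .$$
Thus $\sigma_n=n^{1-\alpha/4+o(1)}$, and (a) applies if and only if $t_2<1$. The obstruction at $t=1$ comes from entries with $|v_{ij}|^2/m>\sqrt y$. This is the threshold at which a spike creates an outlier \cite{BBP}.
\end{rem}

\begin{rem}[Sparse matrices]
Let $v=b\,v_0/\sqrt p$, where $v_0$ has a fixed centered law with variance one and a finite fourth moment, and $b$ is an independent Bernoulli variable of parameter $p$. Suppose that $p\to0$ and that $np\to\infty$, however slowly. Then (A1) holds, $\sigma_n^2\sim\E|v_0|^4/p$ and $\Lambda=\delta_0$. The limit in (a) is $\sqrt{\beta/2}\,\psi_1(t)$ times a one-parameter Brownian bridge in $s$.
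\end{rem}

\begin{rem}[Choice of the eigenvectors]
Let $F_n$ be the empirical distribution function of the $\lambda_j$. The variables $B^n_{s,F_n(\lambda)}$ do not depend on the choice of $U_n$, and $F_n(Q(t))\to t$ for $t_0<t<1$. So if (A2) is dropped in (a), our limit remains the only possible continuous accumulation point. This is the type of conclusion reached in \cite{Bou}.

For $y>1$, the theorem cannot be extended to $0<t<t_0$. Indeed, take Gaussian entries, project the canonical vectors on the kernel, and apply the Gram--Schmidt procedure in a uniformly random order. Then (A2) holds, but $\sum_{j\le nt}|u_{ij}|^2$ is close to $t_0$ for $\lfloor nt\rfloor$ values of $i$. The variance of $B^n_{1/2,t}$ is therefore of order $n$.
\end{rem}

\section{Outline of the proof of Theorem \ref{thm}}\label{sec:outline}

We use the following notation.
\begin{itemize}
\item $z=E+\ii\eta$ with $\eta>0$. The integer $n$ is large, and constants $C$ do not depend on it.
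\item $\nu(f)=\int f\,d\nu$. For vectors, $a\cdot b=\sum a_ib_i$, $|a|$ is the Euclidean norm and $|a|_\infty=\max|a_i|$.
\item $\|A\|$ and $\|A\|_\HS$ are the operator and Hilbert--Schmidt norms, and $\tr A=m^{-1}\Tr A$.
\item $\rho=\sigma_n^2/m$, $\ \kappa=1-y_n$, $\ \hat v=v\one_{|v|^2\le m}$, $\ \varsigma^2=\mathrm{Var}\,\hat v\le1$, and $\gamma=29/30$.
\end{itemize}
We have $\rho\le\eps+\E[|v|^2;|v|^2>\eps m]$, $\sigma_n\ge\E|\hat v|^2$ and $|\E\hat v|\le m^{-1/2}\E[|v|^2;|v|^2>m]$. Hence (A1) gives
\begin{equation}\label{eq:basic}
\tfrac1{2m}\le\rho\to0,\qquad \E\hat v=o(m^{-1/2}),\qquad\varsigma\to1 .
\end{equation}

\subsection{From $B^n$ to weighted spectral laws}
Let $Y=V_n/(\varsigma\sqrt m)$, with rows $x_1^*,\dots,x_n^*$. The matrix $YY^*$ has eigenmatrix $U_n$ and eigenvalues $d_j^2$, where $d_j=\sqrt{\lambda_j}/\varsigma$. Put $d_0=0$.

Let $R_z(\lambda)=z/(\lambda-z^2)$ and $R_z(\infty)=0$. Note that $\overline{R_z}=-R_{-\bar z}$. If $\nu$ is a probability measure on $[0,\infty)$, then $F(z)=\nu(R_z)$ is the Stieltjes transform of the symmetric law $\nu^{\rm s}$ of $\pm\sqrt\lambda$. Therefore
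\begin{equation}\label{eq:St}
|F|^2\le\frac{\im F}\eta\le\frac1{\eta^2},\qquad\int_\R\im F\,dE=\pi,\qquad \eta\mapsto\eta|F(E+\ii\eta)|\text{ is nondecreasing}.
\end{equation}
The last property follows from $|F'|\le\im F/\eta$. Conversely, for $c\ge0$ the function $-1/(z+cF)$ is again of this form, by Nevanlinna's representation. Define
$$\mu_i=\sum_j|u_{ij}|^2\delta_{d_j^2},\qquad g_i=\mu_i(R_z),\qquad\gav=\frac1n\sum_ig_i,\qquad G=R_z(Y^*Y),$$
and let $G^{(i)}=R_z(Y^*Y-x_ix_i^*)$, which is independent of $x_i$. The Schur complement formula, and the equality of the nonzero spectra of $YY^*$ and $Y^*Y$, give
\begin{equation}\label{eq:schur}
g_i=-\frac1{z+x_i^*G^{(i)}x_i},\qquad\tr G=y_n\gav-\frac\kappa z .
\end{equation}
By \eqref{eq:St}, $\|G\|\le1/\eta$ and $\|G\|_\HS^2\le m\im\tr G/\eta$, and the same holds for $G^{(i)}$. The matrix $G-G^{(i)}$ has rank at most one, so its trace and its Hilbert--Schmidt norm are at most $2/\eta$ in modulus.

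We compare all the $\mu_i$ with the random probability measure $\hat\mu$ defined by
$$\hat\mu(R_z)=\hat g(z):=-\frac1{z+\tr G}.$$
For a bounded function $f$ and for $0\le j\le n$, define vectors $\xi(f)$ and $\xi^j$ by
$$\xi_i(f)=\mu_i(f)-\hat\mu(f),\qquad\xi_i^j=\sum_{l\le j}|u_{il}|^2-\hat\mu([0,d_j^2])\qquad(1\le i\le n).$$
Let $\Pi$ be the orthogonal projection on the vectors with zero sum. The term in $\hat\mu$ does not depend on $i$, so
\begin{equation}\label{eq:B}
B^n_{s,t}=\sqrt{\beta/2}\,\sum_{i\le ns}\big(\Pi\xi^{\lfloor nt\rfloor}\big)_i .
\end{equation}
For this reason we shall not need any rate of convergence of $\hat\mu$ to $\mu$.

\subsection{The limiting covariance}
Let $g=\mu(R_z)$, $\tilde g=yg-(1-y)/z$ and $\zeta=g\tilde g$. The Marchenko--Pastur equation reads
\begin{equation}\label{eq:MP}
g=-\frac1{z+\tilde g},\qquad\tilde g=-\frac1{z+yg}.
\end{equation}
It implies $zg=-(1+\zeta)$ and $z^2=1+y+y\zeta+1/\zeta$. Taking imaginary parts in \eqref{eq:MP} gives $y|\zeta|^2<1$. For $-1\le\theta\le\infty$ put
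$$\Phi_z(\theta)=-\frac1{z+(1+\theta)\tilde g}-g=\frac{g\,\theta\zeta}{1-\theta\zeta}.$$
For $\theta\ge0$, let $\mu_\theta$ be the probability measure on $[0,\infty]$ such that $\mu_\theta(R_z)=g+\Phi_z(\theta)$. It is weakly continuous in $\theta$ and equals $\delta_\infty$ for $\theta=\infty$. Let $\chi_\theta=\sqrt y\,(\mu_\theta-\mu)/(\theta\wedge1)$ for $\theta>0$, and $\chi_0=p_1\mu$. The measure $\mu_\theta$ also occurs as the spectral measure of a spiked Wishart matrix in the direction of the spike, for which its explicit form is known \cite{Noi}.

\begin{lemma}[Limiting measures]\label{lem:chi}
Let $\theta\in[0,\infty]$.
\begin{enumerate}
\item[(i)] $\mu(p_kR_z)=g\,(\sqrt y\,\zeta)^k$, and $\chi_\theta(R_z)=\sqrt y\,\Phi_z(\theta)/(\theta\wedge1)$, extended by continuity at $0$.
\item[(ii)] $\chi_\theta$ has mass zero, and its total variation is bounded uniformly in $\theta$. It equals $q_\theta\mu$ if $\theta\le\sqrt y$. Otherwise it equals $q_\theta\mu$ plus a positive atom located in $(\lambda_+,\infty]$.
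\item[(iii)] $\varphi_\theta(t)<0$ for $0<t<1$, and $\varphi_\theta(1)\ne0$ if and only if $\theta>\sqrt y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two sides of the first identity in (i) agree for $k=0,1$ and satisfy the same three-term recurrence. The second identity follows from the definitions.

For (ii), let $0<\theta<\infty$, the other two cases being clear. The Stieltjes transform of $\mu_\theta$ at $\lambda=z^2$ is $-(1+\zeta)/(\lambda(1-\theta\zeta))$. The map $\lambda\mapsto\zeta$ sends $\C\setminus[\lambda_-,\lambda_+]$ conformally onto $\{0<y|\zeta|^2<1\}$. On the cut we have $y|1-\theta\zeta|^2=(1+\theta)(y+\theta)-\theta\lambda$. By Stieltjes inversion, the density of $\mu_\theta$ with respect to $\mu$ is there
$$\frac{1+\theta}{|1-\theta\zeta|^2}=1+\frac{\theta\wedge1}{\sqrt y}\,q_\theta(\lambda).$$
If $y>1$, then $\zeta=-1/y$ at $\lambda=0$, and the right-hand side also gives the ratio $y/(y+\theta)$ of the atoms at $0$. The only other pole is at $\zeta=1/\theta$. It exists exactly when $\theta>\sqrt y$, and gives the mass $(\theta^2-y)/(\theta^2+\theta y)$ at $(1+\theta)(1+y/\theta)>\lambda_+$. The total variation is bounded because $q_\theta$ is uniformly bounded on $[0,\lambda_+]$ for $\theta\le\sqrt y/2$.

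By (ii), $\varphi_\theta(1)\le0$, with equality exactly when $\theta\le\sqrt y$. Since $q_\theta$ has the sign of $\lambda-1-\theta$, the function $\varphi_\theta$ first decreases strictly from $0$ and then, possibly, increases strictly. This proves (iii).
\end{proof}

For bounded Borel functions $f,f'$ on $[0,\infty]$ define
$$\Gamma(f,f')=(1-\sigma^{-2})\int\chi_\theta(f)\chi_\theta(f')\,\Lambda(d\theta)+\sigma^{-2}\sum_{k\ge2}(1+\tau^{2k})\,\mu(p_kf)\,\mu(p_kf'),$$
and $\Gamma[f]=\Gamma(f,\bar f)\ge0$. By Lemma \ref{lem:chi} and Bessel's inequality, $\Gamma$ is bounded for the supremum norm, and $\Gamma(1,\cdot)=0$. For $t,t'\ge t_0$,
$$K(t,t')=\Gamma\big(\one_{[0,Q(t)]},\one_{[0,Q(t')]}\big).$$
Let $t_0<t<1$. If $\sigma>1$, then $K(t,t)>0$ by (iii). If $\sigma=1$, then $K(t,t)>0$ because $\one_{[0,Q(t)]}$ is not affine in $L^2(\mu)$.

\subsection{Two estimates on resolvents}
By \eqref{eq:B} and (A2), $B^n$ is a process of partial sums of randomly permuted coordinates. Its limit is governed by the Euclidean geometry of the curve $j\mapsto\xi^j$. The first proposition gives the scalar products for smooth test functions. The second will let us pass to indicator functions and bound the metric entropy of the curve.

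\begin{prop}[Convergence of covariances]\label{prop:cov}
Assume {\rm(A1)}, {\rm(A3)} and {\rm(G)}. Let $f=R_z$ and $f'=R_{z'}$, with $z,z'$ fixed. Then
\begin{equation}\label{eq:cov}
\frac{\xi(f)\cdot\xi(f')}{\sigma_n^2}\xrightarrow{L^1}\Gamma(f,f'),\qquad\frac{|\xi(f)|_\infty}{\sigma_n}\xrightarrow{L^2}0,\qquad\frac{\sum_i\xi_i(f)}{\sigma_n\sqrt n}\xrightarrow{L^2}0 .
\end{equation}
\end{prop}

\begin{prop}[Estimate on small scales]\label{prop:local}
Assume {\rm(A1)}. Fix $r>0$; if $n\le m$ for all $n$, we also allow $r=0$. There are random variables $w_0,\dots,w_n$, with $w_i\ge w_0>0$ and $\E w_i^2\le C\rho$, such that for all $|z|\ge r$ and $1\le i\le n$,
\begin{align*}
&|\hat g(z)|\le C&&\text{if }\eta^\gamma\ge w_0,\\
&|g_i(z)|\le C\quad\text{and}\quad|g_i(z)-\hat g(z)|\le\frac{Cw_i\,\eta^{-\gamma}}{1+|z|}&&\text{if }w_i<1\text{ and }\eta^\gamma\ge w_i .
\end{align*}
The constant $C$ is deterministic.
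\end{prop}

\section{Proof of Proposition \ref{prop:cov}}\label{sec:cov}

\subsection{Quadratic forms}
This subsection uses only (A1). Let $x=x_1$, and let $\cE$ be the event that $|v_{1a}|^2\le m$ for all $a$. Then
$$\bbP(\cE^c)\le m\,\bbP(|v|^2>m)\le\rho .$$
Define $\hat x$ like $x$, with $v_{1a}$ replaced by $\hat v_{1a}-\E\hat v$. Its coordinates are i.i.d.\ and centered, with
$$\E|\hat x_a|^2=1/m,\qquad\E|\hat x_a|^4\le C\rho/m,\qquad m|\E\hat x_a^2|=|\E v^2|+o(1).$$
On $\cE$ we have $x=\hat x+e$, where $e$ is deterministic and $|e|\le m^{-1/2}$. Hence, on $\cE$,
\begin{equation}\label{eq:dec}
x^*Ax-\tr A=\sD(A)+\sN(A)+\sL(A),
\end{equation}
where
$$\sD(A)=\sum_a\Big(|\hat x_a|^2-\frac1m\Big)A_{aa},\qquad\sN(A)=\sum_{a\ne b}\overline{\hat x_a}A_{ab}\hat x_b,\qquad\sL(A)=e^*A\hat x+\hat x^*Ae+e^*Ae .$$
For deterministic $A$,
\begin{equation}\label{eq:quad}
\|\sD(A)\|_{L^2}^2\le\frac{C\rho}m\sum_a|A_{aa}|^2,\qquad\|\sN(A)\|_{L^4}^2\le\frac{C\rho}m\|A\|_\HS^2,\qquad\|\sL(A)\|_{L^4}^2\le\frac{C\rho}m\|A\|^2 .
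\end{equation}
The first bound is a variance computation. The others follow from Burkholder's inequality $\|\sum M_a\|_{L^4}^2\le C\sum\|M_a\|_{L^4}^2$ for martingale differences. Apply it twice to each triangular half of $\sN$, and once to the linear terms of $\sL$, noting that $\|\hat x_a\|_{L^4}^2\le C\rho$.

In particular, $\E[|x^*Ax-\tr A|^2;\cE]\le C\rho\|A\|^2$. The same proof gives this bound for $x^TAx-\E[\hat x_1^2]\Tr A$, and for the columns of $Y$.

\begin{lemma}[Diagonal entries]\label{lem:diag}
Let $\check g=-1/(z+y_n\gav)$. Uniformly in $z$ and $a$,
$$\E|G^{(1)}_{aa}-\check g|^2+\E|\tr G-\check g|^2\le C\rho\,(\eta^{-2}+\eta^{-6}).$$
\end{lemma}

\begin{proof}
Let $c$ be the $a$th column of $Y$ and $A=R_z(YY^*-cc^*)$. Then $G_{aa}=-1/(z+c^*Ac)$ and $|\tr A-y_n\gav|\le2/(m\eta)$. Thus
$$|G_{aa}-\check g|\le\min\big\{2/\eta,\ \eta^{-2}\big(|c^*Ac-\tr A|+2/(m\eta)\big)\big\}.$$
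Use the second bound on the analogue of $\cE$ for this column, and the first on its complement. This proves the estimate for $G_{aa}$, and for $\tr G$ by averaging. Finally, $\E|G_{aa}-G^{(1)}_{aa}|^2\le4/(m\eta^2)$ by symmetry in $a$.
\end{proof}

In the rest of this section, $z$ and $z'$ are fixed and constants may depend on them. The symbols $g',\tilde g',\zeta',G'$ denote values at $z'$. The Marchenko--Pastur theorem, Lemma \ref{lem:diag} and \eqref{eq:schur} give
\begin{equation}\label{eq:lim}
\hat g,\ g_1\to g\qquad\text{and}\qquad\tr G,\ G^{(1)}_{aa}\to\tilde g\qquad\text{in }L^2 .
\end{equation}
Put $S_i=|x_i|^2-1$ and $S=S_1$. Taking for $A$ the identity, we get $\E[S^2;\cE]\le C\rho$ and $\E(S^2\wedge1)\le C\rho$.

\begin{lemma}[One large entry]\label{lem:large}
Fix $\eps>0$ and condition on $|v_{11}|^2>\eps m$, for those $n$ for which this event has positive probability. Then $\hat g-g$, $\ S-|Y_{11}|^2$ and $g_1-g-\Phi_z(S)$ tend to $0$ in probability.
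\end{lemma}

\begin{proof}
Let $A=G^{(1)}-\tilde g$, and let $x^\circ$ be $x$ with its first coordinate replaced by $0$. The conditioning does not affect $(A,x^\circ)$. In particular $\tr G=\tr{G^{(1)}}+O(1/m)\to\tilde g$, so $\hat g\to g$. By the bounds above, $|x^\circ|\to1$, $A_{11}\to0$ and $x^{\circ*}Ax^\circ\to0$ in probability. The first of these limits gives the second claim. The linear forms $(Ax^\circ)_1$ and $(x^{\circ*}A)_1$ also tend to $0$, since after truncation their second moments are $O(1/m)$. Hence $x^*Ax/|x|^2\to0$. By \eqref{eq:schur},
$$|g_1-g-\Phi_z(S)|=\frac{|g_1|\,|x^*Ax|}{\big|z+|x|^2\tilde g\big|}\le\frac{|x^*Ax|}{\eta\,|x|^2\im\tilde g}\longrightarrow0.$$
\end{proof}

Write $\sN_i$ for the form $\sN$ built on the $i$th row.

\begin{lemma}[Expansion of one row]\label{lem:row}
Let $Z_i=\Phi_z(S_i)+g^2\,\sN_i(G^{(i)})$. Then $\E|g_i-\hat g-Z_i|^2=o(\rho)$.
\end{lemma}

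\begin{proof}
Take $i=1$, $A=G^{(1)}-\tilde g$ and $\sN=\sN(A)=\sN(G^{(1)})$. By \eqref{eq:quad}, $\E|\sN|^4\le C\rho^2$, so $\E[|\sN|^2;\cE^c]\le C\rho^{3/2}$. The variable $g_1-\hat g-\Phi_z(S)$ is bounded. A union bound over the entries of the row and Lemma \ref{lem:large} show that its second moment on $\cE^c$ is $o(\rho)$.

On $\cE$, \eqref{eq:dec} gives
$$x^*G^{(1)}x=\tr G+\tilde gS+\sN+\mathsf R,\qquad \mathsf R=\tr{G^{(1)}}-\tr G+\sD(A)+\sL(A).$$
By \eqref{eq:quad} and \eqref{eq:lim}, $\E|\mathsf R|^2=o(\rho)$. Extend $u\mapsto-1/(z+u)$ from $\{\im u\ge-\eta/2\}$ to a smooth function on $\C$ with bounded first and second derivatives. Its derivative at $\tilde g$ is $g^2$. Taylor's formula yields, on $\cE$,
$$|g_1-\hat g-Z_1|\le C\Big(|\mathsf R|+|\tr G-\tilde g|\,(|S|+|\sN|)+|\sN|^2+|\sN|\,(|S|\wedge1)\Big).$$
In the second term, replace $G$ by $G^{(1)}$ at a cost $O(1/m)$ and condition on the other rows. Its second moment on $\cE$ is then $o(\rho)$. The last two terms have second moments $O(\rho^2)$ and $O(\rho^{3/2})$.
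\end{proof}

\subsection{Second moments}
We now assume (A3) and (G) as well.

\begin{lemma}[Norm of a row]\label{lem:norm}
Let $F$ be a $C^3$ function on $[-1,\infty)$ with bounded derivatives, a finite limit at infinity and $F(0)=0$. Then $\E F(S)=O(\rho)$. If also $F'(0)=0$, then
$$\rho^{-1}\,\E F(S)\to(1-\sigma^{-2})\int\frac{F(\theta)}{(\theta\wedge1)^2}\,\Lambda(d\theta),$$
where the integrand equals $F''(0)/2$ at $\theta=0$.
\end{lemma}

\begin{proof}
Let $c_a=\sum_{b<a}|Y_{1b}|^2-a/m$, and for $c\ge-1$ let
$$L_n(c)=\frac m\rho\big\{\E F(c+|Y_{11}|^2)-F(c+1/m)\big\}.$$
Telescoping gives $\rho^{-1}\E F(S)=m^{-1}\sum_a\E L_n(c_a)$. By \eqref{eq:basic}, $\E[|Y_{11}|^2;|v_{11}|^2\le m]=1/m+o(m^{-2})$. Hence, uniformly in $c$,
$$L_n(c)=\int\frac{F(c+\theta/\varsigma^2)-F(c)-F'(c)\,\varsigma^{-2}\theta\one_{\theta\le1}}{(\theta\wedge1)^2}\,\Lambda_n(d\theta)-\frac{F''(c)+o(1)}{2\sigma_n^2}.$$
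This is uniformly bounded, which proves the first claim.

Suppose that $F'(0)=0$. As $c\to0$ and $n\to\infty$, the integrand converges uniformly to $F(\theta)/(\theta\wedge1)^2$, which is continuous on $[0,\infty]$. By \eqref{eq:quad} for diagonal projections, $c_a\to0$ in probability, uniformly in $a$. So the limit is $\int F(\theta)(\theta\wedge1)^{-2}\Lambda(d\theta)-F''(0)/(2\sigma^2)$. Under (G), this is the stated value.
\end{proof}

\begin{lemma}[Products of resolvents]\label{lem:prod}
In probability,
$$\tr{GG'}\to\frac{\tilde g\tilde g'}{1-y\zeta\zeta'},\qquad\tr{G\,(G')^T}\to\frac{\tilde g\tilde g'}{1-\tau^2y\zeta\zeta'}.$$
\end{lemma}

\begin{proof}
Let $\Theta=\tr{G(G')^T}$, $A=G^{(1)}(z)$ and $A'=G^{(1)}(z')^T$. The Sherman--Morrison formula gives $G=A+g_1Axx^*A$ and $x^*G=-zg_1x^*A$. Therefore
\begin{align*}
x^*G(G')^Tx&=-zg_1\big[x^*AA'x+g_1(z')\,(x^*AA'\bar x)(x^TA'x)\big]\\
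&=-zg\,(1+\tau^2\zeta')\,\Theta+o_\bbP(1).
\end{align*}
The error is at most $C(1+|x|^2)$. This is uniformly integrable, because $|x|^2\to1$ in probability and $\E|x|^2\to1$. So the error tends to $0$ in $L^1$, and we may average over the rows. Since $Y^*YG=z+z^2G$, we obtain
$$z\tilde g'+z^2\Theta=-zyg\,(1+\tau^2\zeta')\,\Theta+o_\bbP(1).$$
Multiplying by $\tilde g/z$ and using \eqref{eq:MP} gives the second limit. The same computation without transposes replaces $\tau^2$ by $1$.
\end{proof}

For deterministic $A$ and $A'$,
\begin{equation}\label{eq:NN}
\E\,\sN(A)\sN(A')=\sum_{a\ne b}A_{ab}\big(m^{-2}A'_{ba}+|\E\hat x_1^2|^2A'_{ab}\big).
\end{equation}
By symmetry of the coordinates, $\E[\Phi_z(S)\sN(A)]=c_n\sum_{a\ne b}A_{ab}$ for some number $c_n$. Take for $A$ the matrix of ones. Then \eqref{eq:NN} and the Cauchy--Schwarz inequality give $m(m-1)|c_n|\le C\sqrt\rho$. Thus, for every $A$,
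\begin{equation}\label{eq:cross}
|\E[\Phi_z(S)\sN(A)]|\le C\sqrt\rho\,\|A\|/m\le C\rho^{3/2}\|A\| .
\end{equation}

\subsection{Law of large numbers}
Let $\eps_n=(\E(S^4\wedge1)+\rho^2)/(n\rho^2)$, and recall that $n\rho=y_n\sigma_n^2$. We claim that $\eps_n\to0$. If $\sigma=\infty$, this follows from $\E(S^4\wedge1)\le C\rho$. If $\Lambda=\delta_0$, Lemma \ref{lem:norm} with $F(\theta)=\theta^4/(1+\theta^4)$ gives $\E(S^4\wedge1)=o(\rho)$, which suffices.

Put $\ell=\lceil n\sqrt{\eps_n}\rceil$, so that $\sqrt n\le\ell=o(n)$. Let $G^\circ$ be defined like $G$ with the first $\ell$ rows deleted, and set
$$Z_i^\circ(z)=\Phi_z(S_i)+g^2\,\sN_i(G^\circ),\qquad i\le\ell .$$
The matrix $G^{(i)}-G^\circ$ is independent of $x_i$, and has bounded norm and rank at most $\ell$. By \eqref{eq:quad} and Lemma \ref{lem:row},
\begin{equation}\label{eq:Zo}
\E|\xi_i(R_z)-Z_i^\circ(z)|^2=o(\rho).
\end{equation}
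Given the rows of index larger than $\ell$, the pairs $(Z_i^\circ(z),Z_i^\circ(z'))$ are i.i.d. Their second moments are $O(\rho)$, and their fourth moments are $O(n\rho^2\eps_n)$. By the rank bound, Lemma \ref{lem:prod} holds for $G^\circ$, and $m^{-1}\sum_aG^\circ_{aa}(z)G^\circ_{aa}(z')\to\tilde g\tilde g'$. So by Lemma \ref{lem:norm}, \eqref{eq:NN} and \eqref{eq:cross}, the conditional mean of $y_n\rho^{-1}Z_i^\circ(z)Z_i^\circ(z')$ is bounded and tends in probability to
$$(1-\sigma^{-2})\int\frac{y\,\Phi_z(\theta)\Phi_{z'}(\theta)}{(\theta\wedge1)^2}\,\Lambda(d\theta)+\sigma^{-2}gg'\sum_{k\ge2}(1+\tau^{2k})(y\zeta\zeta')^k .$$
This equals $\Gamma(R_z,R_{z'})$ by Lemma \ref{lem:chi}(i). The average of these $\ell$ variables has conditional variance at most $Cn\eps_n/\ell\to0$. With \eqref{eq:Zo}, we get
$$\frac{y_n}{\ell\rho}\sum_{i\le\ell}\xi_i(R_z)\xi_i(R_{z'})\xrightarrow{L^1}\Gamma(R_z,R_{z'}).$$
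The sum over any other set of $\ell$ indices has the same law. Averaging over all such sets proves the first limit in \eqref{eq:cov}. For the second, Lemma \ref{lem:row} gives
$$\E|\xi(R_z)|_\infty^2\le o(n\rho)+2\big(n\,\E|Z_1|^4\big)^{1/2}\le o(n\rho)+Cn\rho\sqrt{\eps_n}.$$
For the third, we average over sets of $\ell$ indices again and use $\E\Phi_z(S)=O(\rho)$:
$$\E\Big|\frac1n\sum_{i\le n}\xi_i(R_z)\Big|^2\le\E\Big|\frac1\ell\sum_{i\le\ell}\xi_i(R_z)\Big|^2\le o(\rho)+\frac{C\rho}\ell+C\rho^2=o(\rho).$$
This proves Proposition \ref{prop:cov}.\qed

\section{Proof of Proposition \ref{prop:local}}\label{sec:local}

In this section, constants do not depend on $z$. The weight
$$\omega(z)=\big(1+|z|+|\kappa|/|z|\big)^{-1}$$
changes by a factor at most $2$ between $z$ and any point within distance $\eta/2$ of $z$. Define
$$\Delta_i(z)=x_i^*G^{(i)}x_i-\tr G,\qquad W_i=1\wedge\sup_{E\in\R,\ \eta\ge\rho}\eta^\gamma\,\omega(z)\,|\Delta_i(z)| .$$
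We first bound $\E W_i^2$. The rest of the proof is deterministic.

\begin{lemma}[Maximal inequality]\label{lem:W}
$\E W_i^2\le C\rho$.
\end{lemma}

\begin{proof}
Take $i=1$. If $F$ is analytic in the upper half-plane, the mean value inequality gives
\begin{equation}\label{eq:mean}
|\omega F|^2(z)\le C\eta^{-2}\iint_{|z'-z|\le\eta/2}|\omega F|^2(z')\,dE'\,d\eta' .
\end{equation}

\emph{Step 1: a small gain over the trivial bound.} Let $H_a(\eta)=\sup_E\eta\,\omega(z)|G^{(1)}_{aa}(z)|\le1$. We claim that
\begin{equation}\label{eq:H}
\E H_a(\eta)\le C(\eta\wedge1)^{1/7}\qquad\text{for }\eta\ge\rho/2 .
\end{equation}
We may assume $\eta\le1$. By \eqref{eq:schur}, $-1/\check g=z+\kappa/z+\tr G$. Separating the cases $|\check g|\le1$ and $|\check g|>1$, we get $|\check g|\le1/\omega+|\tr G-\check g|$. Hence
$$\omega|G^{(1)}_{aa}|\le1+\omega|G^{(1)}_{aa}-\check g|+\omega|\tr G-\check g| .$$
Let $h=\eta^{1/7}$. We have $\int\omega^2dE\le2$. So by \eqref{eq:mean} and Lemma \ref{lem:diag}, the suprema of the last two terms on the line of height $h$ have second moments at most $C\rho h^{-7}\le C$. Thus $\E H_a(h)\le Ch$. Finally $\omega(E+\ii\eta)\le2\omega(E+\ii h)$, so the monotonicity in \eqref{eq:St} gives $H_a(\eta)\le2H_a(h)$. This proves \eqref{eq:H}.

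\emph{Step 2: a bound on horizontal lines.} Let $\eta\ge\rho/2$ and $\|F\|_{(\eta)}=(\int|\omega F|^4(E+\ii\eta)\,dE)^{1/4}$. Write $\sD,\sN,\sL$ for the terms of \eqref{eq:dec} with $A=G^{(1)}(z)$. They are analytic in $z$. Let $\E_1$ denote expectation over the first row.

The space $L^4$ has type $2$, so $\E\|\sum F_a\|^2\le C\sum\E\|F_a\|^2$ for independent centered $F_a$ with values in it \cite[Chapter 9]{LT}. By \eqref{eq:St}, $\|G^{(1)}_{aa}\|_{(\eta)}^4\le\pi\eta^{-3}H_a(\eta)^2$. With $H=m^{-1}\sum_aH_a(\eta)$, this gives
$$\E_1\|\sD\|_{(\eta)}^2\le\frac{C\rho}m\sum_a\|G^{(1)}_{aa}\|_{(\eta)}^2\le C\rho\,\eta^{-3/2}H .$$
By \eqref{eq:quad} and \eqref{eq:St},
$$\E_1\|\sN\|_{(\eta)}^4\le\frac{C\rho^2}{\eta^2}\int\omega^4\big(\im\tr{G^{(1)}}\big)^2dE\le C\rho^2\eta^{-3}H,\qquad\E_1\|\sL\|_{(\eta)}^4\le\frac{C\rho^2}{m^2\eta^4}.$$
Use \eqref{eq:H}, Jensen's inequality and $1/m\le4(\eta\wedge1)$. For $F=\sD+\sN+\sL$ we obtain
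$$\E\|F\|_{(\eta)}^2\le C\rho\,\eta^{-3/2}(\eta\wedge1)^{1/14}.$$

\emph{Step 3: summation over scales.} Let $h\ge\rho$. By \eqref{eq:mean} and the Cauchy--Schwarz inequality in $E'$,
$$\E\sup_{E\in\R,\ h\le\eta\le2h}|\omega F|^2\le Ch^{-3/2}\int_{h/2}^{3h}\E\|F\|_{(\eta)}^2\,d\eta\le C\rho\,h^{-2}(h\wedge1)^{1/14}.$$
Multiply by $(2h)^{2\gamma}$ and sum over $h=2^k\rho$, $k\ge0$. Since $2\gamma-2=-1/15$, the sum is at most $C\rho$. On $\cE$ we have $\eta^\gamma|\Delta_1-F|\le2\eta^{\gamma-1}/m\le4\sqrt\rho$ for $\eta\ge\rho$. The event $\cE^c$ contributes at most $\rho$ to $\E W_1^2$.
\end{proof}

Let $\cD_h=\{z:\ |z|\ge r,\ \eta\ge h\}$.

\begin{lemma}[Stability]\label{lem:stab}
There is a constant $C_0\ge1$ such that, for every $h>0$, the bound $|\gav-\hat g|\le1$ on $\cD_h$ implies $|\hat g|\le C_0\,\omega$ on $\cD_h$.
\end{lemma}

\begin{proof}
Let $b=z-\kappa/z$. By \eqref{eq:schur},
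\begin{equation}\label{eq:stab}
|1/\hat g+y_n\hat g+b|\le y_n\qquad\text{on }\cD_h .
\end{equation}
Let $M$ be a large constant. Consider the two parts of $\cD_h$ where $|z|\ge M$ and where $|z|\le|\kappa|/M$. Outside them, $\omega\ge1/(1+2M)$ and $|b|\le2M$. There \eqref{eq:stab} bounds $|\hat g|$ by a constant, as required.

On both parts, $|b|\ge1/\omega-1-2\sqrt{|\kappa|}\ge1/(2\omega)\ge M/2$. So \eqref{eq:stab} excludes $|\hat g|=1$. The first part is connected and $\hat g(\ii\eta)\to0$ as $\eta\to\infty$, so $|\hat g|<1$ on it. If $r>0$, the second part is empty for $M$ large. If $r=0$, then $\kappa\ge0$ and the second part is convex. If it is nonempty it contains $\ii h$, where $|\hat g|\le1/\im\tr G\le h/\kappa<1$. So $|\hat g|<1$ on it too. Now \eqref{eq:stab} gives $1/|\hat g|\ge|b|-2y_n\ge1/(4\omega)$ on both parts.
\end{proof}

We can now prove the proposition. Let $W=(n^{-1}\sum_iW_i^2)^{1/2}$. For a large constant $C_1\ge8C_0$, set
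$$w_0=C_1(W+\sqrt\rho),\qquad w_i=w_0+C_1W_i,\qquad h_0=w_0^{1/\gamma}\ge\rho .$$
Lemma \ref{lem:W} gives $\E w_i^2\le C\rho$. We show that $|\hat g|\le C_0\omega$ on $\cD_h$ for $h=2^kh_0$, by downward induction on $k\ge0$. For $h\ge2$ this follows from Lemma \ref{lem:stab}, since $|\gav-\hat g|\le2/\eta$.

Suppose that the bound holds on $\cD_{2h}$, with $h\ge h_0$. By the monotonicity in \eqref{eq:St}, $|\hat g|\le4C_0\omega$ on $\cD_h$. Let $z\in\cD_h$. By \eqref{eq:schur}, $g_i=\hat g/(1-\hat g\Delta_i)$. If $W_i<1$ and $\eta^\gamma\ge8C_0W_i$, then $|\hat g\Delta_i|\le1/2$, and therefore
\begin{equation}\label{eq:gi}
|g_i|\le8C_0,\qquad|g_i-\hat g|\le32C_0^2\,\omega\,W_i\eta^{-\gamma}.
\end{equation}
If $W_i<1$ and $\eta^\gamma<8C_0W_i$, apply \eqref{eq:gi} at the height $(8C_0W_i)^{1/\gamma}$ and use monotonicity. This gives $|g_i|+|\hat g|\le CW_i^{1/\gamma}/\eta$. The same bound is trivial if $W_i=1$. So in all cases
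$$|g_i-\hat g|\le C\big(W_i\eta^{-\gamma}+(W_i\eta^{-\gamma})^{1/\gamma}\big),$$
with $C$ independent of $C_1$. Average over $i$. As $1/\gamma\le2$, Jensen's inequality gives $|\gav-\hat g|\le C(C_1^{-1}+C_1^{-1/\gamma})\le1$ on $\cD_h$, if $C_1$ is large. Lemma \ref{lem:stab} completes the induction.

The bound on $\hat g$ and \eqref{eq:gi}, both on $\cD_{h_0}$, prove Proposition \ref{prop:local}.\qed

\section{Tightness and convergence in the Skorokhod topology}\label{sec:tight}

Take $r=0$ if $n\le m$ for all $n$, and $r=\frac12\sqrt{Q(t_1)}$ otherwise. Let $J=\{j:d_j\ge r\}$. By the Marchenko--Pastur theorem,
\begin{equation}\label{eq:quant}
d_{\lfloor nt\rfloor}^2\to Q(t)\quad\text{in probability, for }t_0<t<1 .
\end{equation}
So, with probability tending to one, $\lfloor nt\rfloor\in J$ for all $t\in I$. Put $\eta_i=w_i^{1/\gamma}$ and $w=(w_1,\dots,w_n)$, so that $\E|w|^2\le C\sigma_n^2$.

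\subsection{From resolvents to indicator functions}
For $E\ge0$ define
\begin{equation}\label{eq:f}
f_z(\lambda)=-\frac2\pi\int_\eta^\infty\re R_{E+\ii h}(\lambda)\,dh=\frac1\pi\Big(\arctan\frac{E-\sqrt\lambda}\eta+\arctan\frac{E+\sqrt\lambda}\eta\Big).
\end{equation}
Then $|f_z|\le1$, and $f_z\to\one_{[0,E^2]}$ off $E^2$ as $\eta\to0$. Differentiating in $E$ and in $\eta$ shows that
\begin{equation}\label{eq:path}
\xi_i(f_{z'})-\xi_i(f_z)=\frac2\pi\im\int_z^{z'}(g_i-\hat g)(u)\,du
\end{equation}
along any path in the upper half-plane.

\begin{lemma}[Pleijel's bound]\label{lem:ple}
Let $\nu$ be a probability measure on $[0,\infty)$, and let $d,E\ge0$ satisfy $|d-E|\le\eta$. If $\nu([0,d^2))\le P\le\nu([0,d^2])$, then $|P-\nu(f_z)|\le C\eta\,|\nu(R_z)|$.
\end{lemma}

\begin{proof}
We can write $(1+P)/2=\nu^{\rm s}(F)$, where $0\le F\le1$, $F=1$ on $(-\infty,d)$ and $F=0$ on $(d,\infty)$. In the variable $x=(u-E)/\eta$,
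$$\frac{1+\nu(f_z)}2=\int\Big(\frac12-\frac{\arctan x}\pi\Big)\nu^{\rm s}(du),\qquad\eta\,\nu(R_z)=\int\frac{x+\ii}{1+x^2}\,\nu^{\rm s}(du).$$
It remains to integrate the inequality
$$\Big|F(u)-\frac12+\frac{\arctan x}\pi+\frac x{\pi(1+x^2)}\Big|\le\frac C{1+x^2}.$$
This is clear for $|x|\le1$. For $|x|>1$, it holds because the first three terms add up to $-\pi^{-1}\arctan(1/x)$.
\end{proof}

\begin{lemma}[Control of increments]\label{lem:incr}
Let $1\le i\le n$ and $j\in J$. Set
$$A_i^j=\sum_{l\le j}|u_{il}|^2+\hat\mu([0,d_j^2])+\frac{d_j}{1+d_j}\in[0,3].$$
\begin{enumerate}
\item[(i)] If $j'\ge j$, then $|\xi_i^{j'}-\xi_i^j|\le Cw_i\,(A_i^{j'}-A_i^j)^{1-\gamma}$.
\item[(ii)] If $E\ge r$, $w_0\le\eta^\gamma<1$ and $|d_j-E|\le\eta$, then $|\xi_i^j-\xi_i(f_z)|\le Cw_i\eta^{1-\gamma}+C|\xi_i(\eta R_z)|$.
\item[(iii)] If $d_j\ge L\ge1$, then $|\xi_i^j|\le Cw_iL^{-2(1-\gamma)}+C|\xi_i(1+\ii LR_{\ii L})|$.
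\end{enumerate}
\end{lemma}

\begin{proof}
If $w_i<1$, then Lemma \ref{lem:ple}, Proposition \ref{prop:local} and \eqref{eq:f} give
\begin{equation}\label{eq:R0}
|\xi_i^j-\xi_i(f_{d_j+\ii\eta_i})|\le C\eta_i,\qquad|\xi_i(f_{d_j+\ii\eta_i})|\le Cw_i(1+d_j)^{-\gamma}.
\end{equation}
We shall repeatedly use $\min(\eta_i,x)\le w_ix^{1-\gamma}$.

(i) Let $x=A_i^{j'}-A_i^j$. Trivially $|\xi_i^{j'}-\xi_i^j|\le x\le3$, which suffices if $w_i\ge1$ or $x\le\eta_i$. Otherwise $\eta_i\le w_ix^{1-\gamma}$, and by \eqref{eq:R0} it is enough to bound $\xi_i(f_{d_{j'}+\ii\eta_i})-\xi_i(f_{d_j+\ii\eta_i})$. Let $l=d_{j'}-d_j$. If $l\le1+d_j$, use \eqref{eq:path} on the path that goes up to the height $l\vee\eta_i$, across, and down. If $l>1+d_j$, use the second bound of \eqref{eq:R0}. In both cases the difference is at most
$$Cw_i\,\frac{(l\wedge(1+d_j))^{1-\gamma}}{1+d_j}\le Cw_i\Big(\frac{l\wedge(1+d_j)}{(1+d_j)^2}\Big)^{1-\gamma}\le Cw_i(2x)^{1-\gamma}.$$

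(ii) If $\eta\ge\eta_i$, use \eqref{eq:R0}, and then \eqref{eq:path} on the path from $d_j+\ii\eta_i$ to $d_j+\ii\eta$ to $z$. This gives the bound $Cw_i\eta^{1-\gamma}$. If $\eta<\eta_i$, Lemma \ref{lem:ple} at $z$ gives the bound $C\eta(|g_i|+|\hat g|)\le C\eta+C\eta|g_i-\hat g|$, and $\eta\le w_i\eta^{1-\gamma}$.

(iii) If $\eta_i<L^{-2}$, use \eqref{eq:R0}. Otherwise, note that $1+\ii LR_{\ii L}(\lambda)=\lambda/(\lambda+L^2)$ is at least $1/2$ on $[L^2,\infty)$. Its integral against $\hat\mu$ is the value of $-\hat g\tr G$ at $\ii L$, which is at most $L^{-2}$. Hence
$$|\xi_i^j|\le(\mu_i+\hat\mu)([L^2,\infty))\le4L^{-2}+2|\xi_i(1+\ii LR_{\ii L})|,$$
and $L^{-2}\le w_iL^{-2(1-\gamma)}$.
\end{proof}

\begin{lemma}[Geometry of the curve]\label{lem:geo}
Under the assumptions of Theorem \ref{thm}{\rm(a)}, let $a_t=\xi^{\lfloor nt\rfloor}/\sigma_n$. For $t,t'\in I$, we have $\Pi a_t\cdot\Pi a_{t'}\to K(t,t')$ and $|\Pi a_t|_\infty\to0$ in probability. Moreover, for every $\eps>0$,
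\begin{equation}\label{eq:equi}
\lim_{h\to0}\limsup_{n\to\infty}\bbP\Big(\sup_{t,t'\in I,\ |t-t'|\le h}|a_t-a_{t'}|>\eps\Big)=0 .
\end{equation}
\end{lemma}

\begin{proof}
We first extend \eqref{eq:cov} to the functions $f_z$ with $E\ge r$. Since $R_{\ii h}$ is purely imaginary, $|\re R_{E+\ii h}|\le|R_{E+\ii h}-R_{\ii h}|\le E/h^2$. Use this bound if $w_i\ge1\wedge\eta^\gamma$, and Proposition \ref{prop:local} otherwise. We get
$$|\xi_i(\re R_{E+\ii h})|\le C_z\,w_i\,h^{-1-\gamma}\qquad(h\ge\eta).$$
The extension follows from \eqref{eq:f}, Fubini's theorem and dominated convergence.

Fix $M$ and $\eps>0$, and let $\Omega=\{|w|\le M\sigma_n\}$. Then $\bbP(\Omega^c)\le C/M^2$, and $w_0\le M\sigma_n/\sqrt n\to0$ on $\Omega$. Say that a property holds \emph{typically} if the probability that $\Omega$ occurs and the property fails tends to $0$.

Call $E\in[r,\infty]$ \emph{regular} if $\mu(\{E^2\})=0$ and $\chi_\theta(\{E^2\})=0$ for $\Lambda$-almost every $\theta$. If $E$ is regular, then $\Gamma[\cdot]$ tends to $0$ along any uniformly bounded family of functions that tends to $0$ off $E^2$. This follows from dominated convergence and Bessel's inequality. For $E<\infty$, apply this to $\eta R_z$ and to $f_z-\one_{[0,E^2]}$ as $\eta\to0$. For $E=\infty$, apply it to $1+\ii LR_{\ii L}$ as $L\to\infty$, recalling that $\xi(1)=0$ and $\Gamma(1,\cdot)=0$. By Lemma \ref{lem:incr}(ii),(iii) and Proposition \ref{prop:cov}, each regular $E$ has a neighborhood $\mathcal N$ in $[r,\infty]$ such that
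\begin{equation}\label{eq:loc}
\Gamma\big[f-\one_{[0,E^2]}\big]\le\eps^2\qquad\text{and, typically,}\qquad\max_{j:\,d_j\in\mathcal N}|\xi^j-\xi(f)|\le\eps\sigma_n .
\end{equation}
Here $f=f_z$ with a small fixed $\eta$ if $E<\infty$, and $f=0$ if $E=\infty$.

We deduce that every $t\in I$ has a neighborhood in $I$, and a function $f$ of the form $f_z$ or $0$, such that
\begin{equation}\label{eq:loct}
\Gamma\big[f-\one_{[0,Q(t)]}\big]\le\eps^2\qquad\text{and, typically,}\qquad\sup_{t'}|a_{t'}-\xi(f)/\sigma_n|\le3\eps,
\end{equation}
the supremum being over that neighborhood.
\begin{itemize}
\item If $t_0<t<1$, then $\sqrt{Q(t)}$ is regular by Lemma \ref{lem:chi}(ii). Use \eqref{eq:loc}, \eqref{eq:quant} and the monotonicity of $j\mapsto d_j$.
\item If $t=1$, then by (E) every $E\in[\sqrt{\lambda_+},\infty]$ is regular and has $\Gamma[\one_{[0,E^2]}]=0$. So the function in \eqref{eq:loc} typically satisfies $|\xi(f)|\le2\eps\sigma_n$. Cover this compact interval by finitely many sets $\mathcal N$. By \eqref{eq:quant}, their union typically contains $d_{\lfloor nt'\rfloor}$ for all $t'$ near $1$. Hence \eqref{eq:loct} holds with $f=0$.
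\item If $t=0$, then $y\le1$ and $r=0$. The same argument applies to $[0,\sqrt{\lambda_-}]$.
\end{itemize}
Since $\eps$ and $M$ are arbitrary, \eqref{eq:loct} and \eqref{eq:cov} give the two limits. The third part of \eqref{eq:cov} shows that $\Pi$ does not change the limiting scalar products. Finally, \eqref{eq:equi} follows from \eqref{eq:loct} and the compactness of $I$.
\end{proof}

\subsection{Random permutations}
Let $\varpi$ be a uniform permutation of $\{1,\dots,n\}$, independent of $(V_n,U_n)$. For $a\in\R^n$ put $T_s(a)=\sum_{i\le ns}(\Pi a)_{\varpi(i)}$. By (A2) and \eqref{eq:B}, $B^n$ has the law of $\big(\sqrt{\beta/2}\;T_s(\xi^{\lfloor nt\rfloor})\big)_{s,t}$. We recall a standard estimate.

\begin{lemma}[Sub-Gaussian bound]\label{lem:sub}
For $a\in\R^n$ and $x>0$, $\ \bbP(\sup_s|T_s(a)|>x|a|)\le4e^{-x^2/4}$.
\end{lemma}

\begin{proof}
We may assume $a=\Pi a$. Let $l=\lfloor n/2\rfloor$ and $Z=\sum_{i\le l}(a_{\varpi(i)}-a_{\varpi(l+i)})$. The law of $Z$ is unchanged if its terms are multiplied by independent random signs. So $\E e^{uZ}\le e^{u^2|a|^2}$ for real $u$. For $k\le l$,
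$$\E[Z\mid\varpi(1),\dots,\varpi(k)]=\frac n{n-k}\,T_{k/n}(a).$$
Doob's inequality gives the bound $2e^{-x^2/4}$ for the maximum over $k\le l$. For $k>l$, reverse the order of the indices.
\end{proof}

We use three classical results.
\begin{enumerate}
\item[(P1)] \cite{Bol} Let $(c_{il})$ be a real $n\times n$ array with zero row and column sums. Then $\sum_ic_{i\varpi(i)}$ has variance $b^2=\sum c_{il}^2/(n-1)$. If $b>0$, its Kolmogorov distance to $N(0,b^2)$ is at most $C\sum|c_{il}|^3/(nb^3)$.
\item[(P2)] \cite[Theorem 24.1]{Bil} If $|\Pi a|=1$ and $|\Pi a|_\infty\to0$, then $T_\cdot(a)$ converges in $D([0,1])$ to the Brownian bridge.
\item[(P3)] (Dudley's bound.) If a finite set $\mathcal A\subset\R^n$ is covered by $N(x)$ balls of radius $x$, then
$$\Big\|\max_{a,a'\in\mathcal A,\ |a-a'|\le\eps}\ \sup_s|T_s(a)-T_s(a')|\Big\|_{L^2}\le C\int_0^\eps\sqrt{\log(1+N(x))}\,dx .$$
This follows from Lemma \ref{lem:sub} by \cite[Theorem 2.2.4]{VW}. The chaining proof given there applies unchanged to increments measured in a norm.
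\end{enumerate}

\subsection{Proof of Theorem \ref{thm}}
Let $A^j=|w|^{-2}\sum_iw_i^2A_i^j$, which is nondecreasing in $j$ and lies in $[0,3]$. By Lemma \ref{lem:incr}(i) and the concavity of $x\mapsto x^{1/15}$,
$$|\xi^{j'}-\xi^j|\le C|w|\,|A^{j'}-A^j|^{1/30}\qquad(j,j'\in J).$$
So the set $\{\xi^j:j\in J\}$ has diameter at most $C|w|$, and its covering numbers satisfy
\begin{equation}\label{eq:cover}
N(x)\le1+(C|w|/x)^{30}.
\end{equation}
This uses only (A1).

\smallskip
\noindent\textbf{Part (c).} Here $J=\{0,\dots,n\}$ and $\Pi\xi^0=0$. Apply (P3) conditionally on $(V_n,U_n)$, with $\eps=C|w|$. It gives $\E\sup|B^n|^2\le C\,\E|w|^2\le C\sigma_n^2$.

\smallskip
\noindent\textbf{Part (a).} A finite linear combination $\sum_k\alpha_kT_{s_k}(a_{t_k})$ equals $\sum_ic_{i\varpi(i)}$, where
$$c_{il}=\sum_k\alpha_k\Big(\one_{i\le ns_k}-\frac{\lfloor ns_k\rfloor}n\Big)(\Pi a_{t_k})_l .$$
By Lemma \ref{lem:geo}, $\max|c_{il}|\to0$ in probability, and the conditional variance tends in probability to $\sum_{k,k'}\alpha_k\alpha_{k'}(s_k\wedge s_{k'}-s_ks_{k'})K(t_k,t_{k'})$. So the finite-dimensional marginals converge, by (P1), or by Chebyshev's inequality if this limit is zero.

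Consider next the event on which $|w|\le M\sigma_n$, $\lfloor nt_1\rfloor\in J$, and $|a_t-a_{t'}|\le\eps$ for all $t,t'\in I$ with $|t-t'|\le h$. On this event, (P3) and \eqref{eq:cover} give
$$\E\Big[\sup_{|t-t'|\le h}\ \sup_s|T_s(a_t)-T_s(a_{t'})|\ \Big|\ V_n,U_n\Big]\le C\int_0^\eps\sqrt{\log(2+M/x)}\,dx .$$
Let $n\to\infty$, $h\to0$, $\eps\to0$ and $M\to\infty$, in this order. By \eqref{eq:equi}, we obtain asymptotic equicontinuity in $t$, uniformly in $s$. At each point $t$ of a finite grid, asymptotic equicontinuity in $s$ follows from (P2) and Lemma \ref{lem:geo}, or from Lemma \ref{lem:sub} if $K(t,t)=0$. Thus $B^n/\sigma_n$ is asymptotically equicontinuous on $[0,1]\times I$. With the convergence of the marginals, this proves (a). The positivity of $K(t,t)$ was shown in Section \ref{sec:outline}.

\smallskip
\noindent\textbf{Part (b).} Suppose first that (G) holds and (E) fails. A continuous limit would vanish at $t=1$, since $B^n_{s,1}=0$. By (a), its value at $(1/2,t)$ is Gaussian with variance $\beta K(t,t)/8$, for $t_1<t<1$. Here $\sigma=\infty$, so Lemma \ref{lem:chi} gives $K(t,t)\to\int\varphi_\theta(1)^2\Lambda(d\theta)>0$ as $t\to1$. This contradicts continuity.

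Suppose now that (G) fails, so that $\sigma<\infty$ and $\Lambda((\eps,\infty])>0$ for some $\eps>0$. By the definition of $\Lambda_n$,
\begin{equation}\label{eq:tail}
(\eps\wedge1)^2\,m^2\,\bbP(|v|^2>\eps m)\le\sigma_n^2\,\Lambda_n((\eps,\infty])\le m^2\,\bbP(|v|^2>\eps m).
\end{equation}
Call an entry large if $|v_{ia}|^2>\eps m$. By \eqref{eq:tail}, the expected number of large entries stays between two positive constants. By independence, the probability that there is one is bounded away from $0$.

Fix $t\in I\cap(t_0,1)$, condition on $v_{11}$ being large, and put $\theta=|Y_{11}|^2\ge\eps$. By Lemma \ref{lem:large}, $g_1(z)-\mu_\theta(R_z)\to0$ in probability for each $z$. So the weak distance on $[0,\infty]$ between $\mu_\theta$ and the weighted spectral law of the first row tends to $0$ in probability. By interlacing, \eqref{eq:quant} still holds under the conditioning. The measures $\mu_\theta$, $\theta\in[\eps,\infty]$, form a compact family with no atom at $Q(t)$. Consequently
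$$\sum_{j\le nt}\Big(|u_{1j}|^2-\frac1n\Big)-\frac{\theta\wedge1}{\sqrt y}\,\varphi_\theta(t)\to0$$
in conditional probability, for any choice of $U_n$. By Lemma \ref{lem:chi}(iii) and compactness, $(\theta\wedge1)\varphi_\theta(t)/\sqrt y\le-2c$ on $[\eps,\infty]$, for some $c>0$.

The same argument applies to every entry. So the expected number of large entries whose row does not give $s\mapsto B^n_{s,t}$ a jump of size at least $c\sqrt{\beta/2}$ tends to $0$. Such a jump therefore occurs with probability bounded away from $0$. As $\sigma<\infty$, no subsequence of $B^n/\sigma_n$ has a continuous limit.\qed

\subsection{Proof of Corollary \ref{cor}}
By \eqref{eq:tail}, the three conditions say exactly that (A3) holds with $\sigma^2=4-\beta$, $\tau=2-\beta$ and $\Lambda=\delta_0$. In that case
$$\tfrac\beta2\,\sigma^2K(t,t')=\sum_{k\ge1}\psi_k(t)\psi_k(t')=t\wedge t'-tt'\qquad(t,t'\ge t_0)$$
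by Parseval's identity, and Theorem \ref{thm}(a) gives the convergence.

Conversely, suppose that $B^n$ converges to the bridge, and take any subsequence satisfying (A3). If $\sigma=\infty$, then $B^n_{1/2,t}/\sigma_n\to0$ for $t_0<t<1$, which contradicts (a). So $\sigma<\infty$, and (b) forces $\Lambda=\delta_0$. By (a), the form $\frac\beta2\sigma^2\Gamma$ agrees with the covariance under $\mu$ on the functions $\one_{[0,Q(t)]}$, $t_0<t<1$. These span a dense subspace of $L^2(\mu)$, on which both forms are continuous. Evaluating at $p_1$ and $p_2$ gives
$$\tfrac\beta2(\sigma^2-1)=1,\qquad\tfrac\beta2(1+\tau^4)=1,$$
that is, $\sigma^2=4-\beta$ and $\tau=2-\beta$. Since the subsequence was arbitrary, the three conditions hold.\qed

\end{document}
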